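# The Limits of the Ye–Pardalos Class and Condition Number under One-to-One Reformulation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ye and Pardalos introduced a condition number for the linear complementarity problem (LCP), and a class $\mathcal G$ of LCPs, not all convex, on which it is at least one. We determine which LCPs with a nonempty bounded solution set can be brought within these results by a reformulation, meaning a second LCP whose solutions are mapped affinely and one-to-one onto those of the first. A reformulation in $\mathcal G$ exists if and only if the solution set is collapsible. One with positive condition number (for some potential parameter $\rho>2n$ and all cutoffs in the definition) exists if and only if the solution set is contractible, and the condition number can then be made at least one. The order of the smallest such reformulation has no computable bound, even when the solution set is a piecewise linear ball of dimension five.

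## INTRODUCTION

The linear complementarity problem $(M,q)$ of order $n$ asks for $x,y\in R^n$ with

$$y=Mx+q,\qquad x,y\ge0,\qquad x^Ty=0.$$

We write $u=(x,y)$, and denote by $\Omega$ the set defined by the linear constraints, by $\Omega^+$ the set of its positive points, and by $S$ the solution set. We always assume that $\Omega^+$ is nonempty. The data may be real, but the LCPs we construct have integer data.

If $M$ is positive semidefinite, or more generally column sufficient, then $S$ is convex (Cottle, Pang, and Venkateswaran [7]). The $P_*(\kappa)$ algorithms of Kojima et al. [11] and the recent rescaling method of E.-Nagy and Végh [9] work within this class. If $M$ is a $P_0$ matrix and $S$ is bounded, then $S$ is connected (see Facchinei [10]).

Ye and Pardalos [20] placed conditions on the pair $(M,q)$ instead of on $M$. They bounded the running time of the potential-reduction algorithm of Kojima, Megiddo, and Ye [12] in terms of a condition number $\gamma(M,q)$, and found a class $\mathcal G$ on which $\gamma\ge1$. They suggested that convexity may not be what makes an LCP tractable, and left open how large $\mathcal G$ is. All the problems that they proved to be in $\mathcal G$ have star-shaped solution sets. Di Giacomo [8] later proposed transforming an LCP so that its condition number becomes positive.

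We determine how far such transformations can go if they must preserve all solutions. A *compact polyhedron* $K$ is a nonempty finite union of polytopes. A *formulation* of $K$ is an LCP together with an affine map carrying its solution set bijectively onto $K$. That solution set contains no ray, so it is bounded and the map is a piecewise linear (PL) homeomorphism. A *reformulation* of an LCP is a formulation of its solution set. Scalings, principal pivots, and the addition of uniquely determined variables are examples.

In a complex of polytopes, an *elementary collapse* removes a face that is properly contained in exactly one face, together with that larger face. A compact polyhedron is *collapsible* if some subdivision of it can be reduced to a vertex in this way. This is a PL invariant, and it is strictly stronger than contractibility [16, 19, 21].

We prove that $K$ has a formulation in $\mathcal G$ exactly when it is collapsible (Theorem 1). It has a formulation with positive condition number, in the sense of Section 1, exactly when it is contractible (Theorem 2). Hence there are LCPs with $\gamma\ge1$ that no reformulation brings into $\mathcal G$. We then show that neither characterization admits a computable bound on the order of the formulation (Theorem 3).

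We know of no earlier description of the solution sets in either class. Contractibility has recently been shown to characterize reducibility to a linear matrix inequality by certain semialgebraic operations [22]. Here the maps are affine bijections, and the target classes are nonconvex.

## 1. THE CONDITION NUMBER AND THE CLASS $\mathcal G$

For $u\in\Omega^+$ put $\Delta=x^Ty$, and let $X,Y,U$ be the diagonal matrices of $x,y,u$. The potential function with parameter $\rho>n$ is

$$\phi(u)=\rho\ln\Delta-\sum_{j=1}^n\ln(x_jy_j)\ \ge\ (\rho-n)\ln\Delta .$$

The algorithm of [12] moves along $-Up$, where $p=p(u)$ is the orthogonal projection of $U\nabla\phi(u)$ onto $\{U^{-1}(d,Md):d\in R^n\}$. For some $\pi\in R^n$,

$$p=\left(\frac\rho\Delta X(y+M^T\pi)-e,\ \ \frac\rho\Delta Y(x-\pi)-e\right),\tag{1}$$

where $e$ is the vector of ones. The condition number of [20] is

$$\gamma(M,q)=\inf\{\|p(u)\|^2: u\in\Omega^+,\ x^Ty\ge\varepsilon,\ \phi(u)\le\bar\phi\},\tag{2}$$

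with cutoffs $\varepsilon=2^{-L}$ and $\bar\phi=O(\rho L)$ for input length $L$. To remove the dependence on the encoding and on the unspecified constant, we say that an LCP has *positive condition number* if, for some $\rho>2n$, the infimum (2) is positive for every $\varepsilon>0$ and every $\bar\phi$.

The class $\mathcal G$ consists of the LCPs for which $q^T\pi\le x^Ty$ whenever $u\in\Omega^+$, $x-\pi>0$, and $y+M^T\pi>0$. To restate this, define

$$Q(u,u')=\tfrac12(x^Ty'+y^Tx'),\qquad Q(u)=Q(u,u),\qquad m(u)=\min_{v\in\Omega}Q(u,v).$$

**LEMMA 1.** *An LCP is in $\mathcal G$ if and only if $2m(u)\le Q(u)$ for all $u\in\Omega$.*

*Proof.* Linear programming duality gives

$$2m(u)=\max\{q^T\pi: x-\pi\ge0,\ y+M^T\pi\ge0\}.\tag{3}$$

For $u\in\Omega^+$ the point $\pi=0$ is strictly feasible, so strict inequalities give the same supremum. The inequality extends from $\Omega^+$ to $\Omega$ because $m$, a minimum over finitely many vertices, is continuous. ∎

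The next lemma is a blockwise form of [20, Lemma 1].

**LEMMA 2.** *Let $M$ be block diagonal, possibly with a single block, and let $\|p(u)\|<1$. For a block of order $n_j$, let $\Delta_j$ and $m_j$ be the values of $Q$ and $m$ for that block alone. Then*

$$2\Delta_j-2m_j\le\frac\Delta\rho\left(2n_j+\sqrt{2n_j}\,\|p\|\right).$$

*Proof.* Since $\|p\|<1$, the vector $\pi$ in (1) is feasible in (3). Thus $2m_j\ge q_j^T\pi_j$, where $q_j$ and $\pi_j$ are the parts belonging to the block. The $2n_j$ entries of $p$ in the block sum to $(\rho/\Delta)(2\Delta_j-q_j^T\pi_j)-2n_j$. Apply the Cauchy–Schwarz inequality. ∎

These lemmas recover the bound of [20]: in $\mathcal G$, with $\rho\ge2n+\sqrt{2n}$, we have $\|p\|\ge1$ throughout $\Omega^+$. In particular, members of $\mathcal G$ have positive condition number.

We also need a local estimate.

**LEMMA 3.** *Let $Q$ be any symmetric bilinear form with nonnegative coefficients. If $0\le u^k\to u^*$ and $Q(u^*)=0$, then $2Q(u^k,u^*)\le(1+o(1))Q(u^k)$.*

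*Proof.* Write $u^k=(1-t_k)u^*+r^k$ with $r^k\ge0$ and $t_k\to0$. Then

$$Q(u^k)\ge2(1-t_k)Q(r^k,u^*)=2(1-t_k)Q(u^k,u^*).\qquad∎$$

## 2. SOLUTION SETS IN $\mathcal G$ ARE COLLAPSIBLE

Call a convex polyhedron $P\subset R^{2n}$ *admissible* if it has a vertex, $Q\ge0$ on $P\times P$, and for each $u\in P$ there is $v\in P$ with

$$2Q(u,v)\le Q(u).\tag{4}$$

We may always take $v$ to be a vertex. Call a face $F$ *null* if $Q=0$ on $F\times F$. A nonnegative affine function that vanishes at a relative interior point of $F$ vanishes on $F$. Applying this in each argument of $Q$ shows that $\{u\in P:Q(u)=0\}$ is the union of the null faces. Let $Z(P)$ be the complex of bounded null faces.

We collapse $Z(P)$ by means of descending links, as in Bestvina and Brady [3] and Adiprasito and Benedetti [1]. The essential point is that (4) passes to these links with the same constant 2.

**PROPOSITION 1.** *If $P$ is admissible, then $Z(P)$ collapses to a vertex. In particular, a bounded solution set of an LCP in $\mathcal G$ is collapsible.*

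*Proof.* The second statement follows from the first and Lemma 1. For the first, we use induction on $\dim P$.

*Step 1: a height function.* By the Frank–Wolfe theorem, $Q$ attains its minimum on $P$ at some $u$. Then $Q(u,v)\ge Q(u)$ for all $v\in P$, and (4) gives $Q(u)=0$. So null faces exist, which also settles the case $\dim P=0$.

Take a maximal null face $F_0$ and a point $b$ in its relative interior, and put $\ell=Q(b,\cdot)$. If $a$ is a null vertex with $\ell(a)=0$, then $Q((a+b)/2)=0$, and maximality gives $a\in F_0$. Thus $\ell$ vanishes on $F_0$ and is positive at all other null vertices.

Choose a linear function $g$ that separates the vertices of $P$ and is positive on its nonzero recession directions. For small $\delta>0$, the function $h=\ell+\delta g$ has the same two properties. It also ranks the vertices of $F_0$ below all other null vertices.

For a null vertex $a$ other than the lowest, define the face

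$$P_a=\begin{cases}F_0,&a\in F_0,\\ \{v\in P:Q(a,v)=0\},&a\notin F_0,\end{cases}$$

and put

$$T=\operatorname{cone}(P_a-a),\qquad P'=\{d\in T:h(d)=-1\}.$$

The cone $T$ is pointed, $Q(a,\cdot)=0$ on $T$, and $Q\ge0$ on $T\times T$. Also $\dim P'<\dim P$.

*Step 2: $P'$ is admissible for small $\delta$.* If $a\in F_0$, then $P'$ is nonempty and $Q$ vanishes on it, so there is nothing to prove. Let $a\notin F_0$. For $\delta\ge0$ define

$$D_\delta=\{d\in T:Q(d,r)+h(r)\ge0\text{ for all }r\in T\},\qquad\psi_\delta(d)=Q(d)+2h(d).$$

We claim that, for all small $\delta\ge0$,

$$\psi_\delta>0\quad\text{on }D_\delta.\tag{5}$$

First let $d\in D_0$ and $w=d+b-a$. Then $a+tw\in P$ for small $t>0$. Along some sequence $t\to0$, a single vertex $v$ satisfies (4) at $a+tw$, that is,

$$2Q(a,v)+2tQ(w,v-a)\le t^2Q(w).$$

Hence $Q(a,v)=0$, so $r=v-a\in T$ and $Q(w,r)=Q(d,r)+\ell(r)\ge0$. It follows that

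$$0\le Q(w)=\psi_0(d)-2\ell(a).$$

Since $\ell(a)>0$, this proves (5) for $\delta=0$.

The polyhedra $D_\delta$, $0\le\delta\le1$, have a fixed constraint matrix and bounded right-hand sides, so their vertices are uniformly bounded. Each $d\in D_\delta$ equals $c+r$, where $c$ is a convex combination of these vertices and $r\in T$. Moreover,

$$\psi_\delta(d)=\psi_\delta(c)+2[Q(c,r)+h(r)]+Q(r)\ge\psi_\delta(c).$$

If (5) failed along a sequence $\delta\to0$, a limit point of the corresponding $c$ would lie in $D_0$ and satisfy $\psi_0\le0$. This proves (5). We fix one $\delta>0$ that works for all $a$.

By (5), $0\notin D_\delta$. So $h$ is negative somewhere on $T$, and $P'$ is nonempty. Let $d\in P'$ and $\mu=\min_{r\in P'}Q(d,r)$. If $\mu=0$, then (4) holds at $d$. If $\mu>0$, then $d/\mu\in D_\delta$: the defining inequality is trivial when $h(r)\ge0$, and follows from the choice of $\mu$ when $h(r)<0$. Now (5) gives $Q(d)/\mu^2-2/\mu>0$, that is, $2\mu<Q(d)$.

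*Step 3: the collapse.* Every bounded null face with highest vertex $a$ lies in $P_a$. The faces $F\ne\{a\}$ of $P_a$ through $a$ correspond to the nonzero faces $T_F=\operatorname{cone}(F-a)$ of $T$, and $F$ is null exactly when $Q$ vanishes on $T_F\times T_F$.

Since $h$ is positive on recession directions, $F$ is bounded with highest vertex $a$ exactly when $h<0$ on $T_F\setminus\{0\}$. As $T_F$ is pointed, this holds exactly when $T_F\cap P'$ is nonempty and bounded. Therefore the faces of $Z(P)$ with highest vertex $a$, other than $\{a\}$, form a poset isomorphic to $Z(P')$.

Remove the null vertices in decreasing order of height. When $a$ is the highest remaining vertex, the induction hypothesis collapses $Z(P')$ to a vertex. The corresponding collapses remove all faces through $a$ except $a$ itself and one edge, and one more collapse removes these two. In the end only the lowest null vertex remains. ∎

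## 3. EVERY COLLAPSIBLE POLYHEDRON OCCURS IN $\mathcal G$

Let $\mathcal H$ be a family of $2N$ nonempty proper subsets of a finite set, closed under the complement $a\mapsto\bar a$. Define a cube and a union of its faces by

$$\Gamma=\{z\in R^{\mathcal H}:z\ge0,\ z_a+z_{\bar a}=1\text{ for all }a\},$$

$$C=\{z\in\Gamma:z_az_b=0\text{ whenever }a\subsetneq\bar b\}.$$

Every finite CAT(0) cube complex, or equivalently median complex, is of the form $C$, with $\mathcal H$ its family of halfspaces [2, 5]. Van de Vel [18] proved that every collapsible polyhedron has a cubical subdivision that is a median complex. Thus *every collapsible polyhedron is PL homeomorphic to some $C$.*

Put $\Lambda=2N$, and define a symmetric matrix $W$ by

$$w_{ab}=\Lambda^{|\{c\in\mathcal H:\ a\subsetneq c\subsetneq\bar b\}|}\quad\text{if }a\subsetneq\bar b,\qquad w_{ab}=0\quad\text{otherwise}.$$

Then $C=\{z\in\Gamma:z^TWz=0\}$. Nonzero entries of $W$ are at least one, and counting intermediate sets gives

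$$w_{ab}\ge\Lambda\,w_{a\bar c}\,w_{cb}\qquad\text{for all }a,b,c.\tag{6}$$

**LEMMA 4.** *For each $z\in\Gamma$ there is $z'\in C$ such that $d=z-z'$ satisfies $d^TWd\ge\|d\|_\infty^2$.*

*Proof.* Each element of the ground set gives a zero–one point of $C$. Among all zero–one points of $C$, let $v$ minimize $z^TWv$, and put $I=\{i:v_i=0\}$. Then $|I|=N$, and $w_{\bar\imath\bar\jmath}=0$ for $i,j\in I$. From now on $i,j,k$ range over $I$. Let

$$A_i=\sum_jw_{ij}z_j,\qquad B_i=\sum_kw_{\bar\imath k}z_k.$$

The first sum involves the sets disjoint from $i$, and the second the proper subsets of $i$.

If $i$ is maximal in $I$ under inclusion, then $w_{i\bar\jmath}=0$ for all $j$. Exchanging $v_i$ and $v_{\bar\imath}$ therefore gives another point of $C$, and it changes $z^TWv$ by $A_i-B_i$. Hence

$$B_i\le A_i\qquad\text{for maximal }i.$$

Call $i$ *heavy* if it is maximal and $z_i>A_i$, and *light* otherwise. Two heavy indices have $w_{ij}=0$, since otherwise $z_i>z_j>z_i$. Set $d_i=A_i$ for heavy $i$, $d_i=z_i$ for light $i$, and $d_{\bar\imath}=-d_i$. Then $z'=z-d\in\Gamma$, and $W$ vanishes on pairs from its support. So $z'\in C$.

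Define the nonnegative numbers

$$E=\frac12\sum_{i,j\text{ light}}w_{ij}z_iz_j,\qquad R=E+\sum_{i\text{ heavy}}A_i(A_i-B_i).$$

Expanding the quadratic form gives

$$\tfrac12d^TWd=R-\sum_{i\text{ light}}z_iB_i.\tag{7}$$

We show that $d_i\le\sqrt R$ and $B_i\le\sqrt R$ for all $i$, and that $z_iB_i\le R/\Lambda$ for light $i$.

Suppose first that $i$ is maximal and $w_{ij}=0$ for all heavy $j$. Then $A_iB_i=\sum_{j,k}w_{k\bar\imath}w_{ij}z_jz_k$ involves only pairs of light indices, each unordered pair at most once. By (6),

$$B_i^2\le A_iB_i\le E/\Lambda.$$

If $i$ is heavy, then $d_i^2=A_i(A_i-B_i)+A_iB_i\le R$. If $i$ is light, then $z_i\le A_i$, so $d_i^2\le z_iA_i\le E$ and $z_iB_i\le E/\Lambda$. This case includes all heavy indices.

Suppose next that $i$ is maximal and $w_{ij}>0$ for some heavy $j$. Then $z_i\le A_j\le\sqrt R$, and (6) gives $B_i\le A_j/\Lambda$.

Finally, if $i\subsetneq j$ with $j$ maximal, then $z_i\le B_j\le\sqrt R$, and (6) gives $B_i\le B_j/\Lambda$.

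The bounds hold in all three cases, so (7) yields $d^TWd\ge2R-2NR/\Lambda=R\ge\|d\|_\infty^2$. ∎

Call an LCP *anchored* if there is $c>0$ such that each $u\in\Omega$ has a solution $u'$ with

$$(x-x')^TM(x-x')\ge c\|x-x'\|^2.$$

The left side equals $Q(u)-2Q(u,u')$, so anchored LCPs belong to $\mathcal G$ by Lemma 1.

**PROPOSITION 2.** *For $N\ge1$, the complex $C$ has an anchored formulation of order $3N$, with integer data of length polynomial in $N$.*

*Proof.* Let $J$ be the $N\times2N$ matrix that sums complementary coordinates, and let $\kappa=\lceil4N\|W\|^2\rceil+1$. With $x=(z,\xi)$ and $s=Jz-e$, put

$$y=(Wz+\kappa J^Ts,\ \ s-\xi).$$

The feasible region is given by $z\ge0$ and $0\le\xi\le s$, and $\Omega^+$ is nonempty. Since

$$x^Ty=z^TWz+\kappa(s+e)^Ts+\xi^T(s-\xi),$$

the solutions are the points with $z\in C$ and $\xi=0$.

Given a feasible $x$, let $\hat z_a=z_a/(z_a+z_{\bar a})$ and $r=z-\hat z$. Then $r\ge0$ and $\|r\|\le\|s\|$. Apply Lemma 4 to $\hat z$, obtaining $z'$ and $d=\hat z-z'$, and put $x'=(z',0)$. We get

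$$\begin{aligned}(x-x')^TM(x-x')&=(d+r)^TW(d+r)+\kappa\|s\|^2+\xi^T(s-\xi)\\&\ge\frac{\|d\|^2}{2N}-2\|W\|\,\|d\|\,\|s\|+\kappa\|s\|^2\\&\ge\frac{\|d\|^2}{4N}+\|s\|^2.\end{aligned}$$

This suffices, because $\|x-x'\|\le\|d\|+2\|s\|$. ∎

For example, every tree with $N$ edges is the solution complex of a member of $\mathcal G$ of order $3N$.

**THEOREM 1.** *A compact polyhedron $K$ has a formulation in $\mathcal G$ if and only if it is collapsible. The data $(M,q)$ can then be taken integral.*

*Proof.* Necessity is Proposition 1. For sufficiency, we may assume that $K$ is not a point. Let $f:C\to K$ be a PL homeomorphism. We add variables to the LCP of Proposition 2 until $f$ becomes affine.

Consider any anchored LCP with constant $c$, and an affine function $\alpha^Tx+\alpha_0$. Add a variable $t$ with complement $\epsilon(t-\alpha^Tx-\alpha_0)$. The set $\Omega^+$ stays nonempty, and the new solutions are the old ones extended by $t=(\alpha^Tx+\alpha_0)^+$. Given a feasible $(x,t)$, take the old solution $x'$ associated with $x$, and its extension $t'$. With $d=x-x'$ and $\tau=t-t'$, the new quadratic form is at least

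$$c\|d\|^2+\epsilon\tau(\tau-\alpha^Td)\ge\left(c-\frac\epsilon2\|\alpha\|^2\right)\|d\|^2+\frac\epsilon2\tau^2.$$

So the new LCP is anchored for small rational $\epsilon>0$.

Now triangulate the cubes of $C$ so that $f$ is affine on each simplex. Moving each vertex slightly, within the relative interior of the cube that carries it, gives an isomorphic triangulation. Keeping the values of $f$ at the vertices, we may therefore assume that the vertices are rational. Then $f=\sum_vf(v)\lambda_v$, where the $\lambda_v$ are the barycentric coordinate functions.

Each $\lambda_v$ extends to a continuous piecewise affine function on $[0,1]^{\mathcal H}$ with rational pieces. Such a function is a maximum of minima of its affine pieces [15]. Maxima and minima can be written with positive parts, so finitely many of the above additions make every $\lambda_v$ an affine function of the solution. Finally, multiply $(M,q)$ by a common denominator. ∎

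## 4. LCP'S WITH POSITIVE CONDITION NUMBER

We begin with a deformation argument from critical point theory. The mountain pass theorem is used in a related way in [10].

**PROPOSITION 3.** *If an LCP has positive condition number and $S$ is nonempty and bounded, then $S$ is contractible.*

*Proof.* First, if $u^k\in\Omega$ and $Q(u^k)\to0$, then $\operatorname{dist}(u^k,S)\to0$. Indeed, every subsequence has a further subsequence along which a fixed member of each complementary pair tends to zero. The sum of these members is a linear function whose infimum on $\Omega$ is zero. It attains this value on a face contained in $S$, and Hoffman's error bound applies.

Next, no sequence in $\Omega^+$ has both $Q(u^k)\to0$ and $\|p(u^k)\|\to0$. Such a sequence would have a subsequence converging to a solution. Lemmas 2 and 3 would then give

$$1-o(1)\le2-\frac{2m(u^k)}{Q(u^k)}\le\frac{2n}\rho+o(1),$$

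contrary to $\rho>2n$. Together with the hypothesis, this bounds $\|p\|$ away from zero on every sublevel set of $\phi$.

Let $\Phi_\tau$ be the flow of $\dot u=-Up/\|p\|$ on $\Omega^+$. It exists for all times, because $\ln u$ moves at unit speed, and it decreases $\phi$ at the rate $\|p\|$. It therefore carries any compact set into any sublevel set in finite time.

The polyhedron $S$ is a retract of a neighborhood $\mathcal O$. By the first paragraph, $\mathcal O$ contains a set $\{\phi\le\phi_0\}$. Fix $u^0\in\Omega^+$ and define $j_t(u)=(1-t)u+tu^0$ for $u\in S$. Since $Q(j_t(u))=O(t)$ and $j_t(u)\ge tu^0$, we have

$$\phi(j_t(u))\le(\rho-2n)\ln t+O(1)$$

uniformly on $S$. Choose $t_0\in(0,1)$ so that $\phi\circ j_t\le\phi_0$ for $0<t\le t_0$. Then choose $\tau$ so that $\phi\circ\Phi_\tau\circ j_t\le\phi_0$ for $t_0\le t\le1$.

Within $\mathcal O$, the inclusion $j_0$ is homotopic to $j_{t_0}$, then to $\Phi_\tau\circ j_{t_0}$, and then to the constant map $\Phi_\tau\circ j_1$. Composing with the retraction contracts $S$. ∎

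For the converse we use quadratic forms on the unit simplex, in the manner of Motzkin and Straus [13]. Let $\mathcal F$ be a *flag complex*, that is, a simplicial complex whose faces are the cliques of its graph. Every barycentric subdivision $\operatorname{sd}\mathcal K$ is a flag complex.

Let $W$ now be a symmetric nonnegative rational matrix whose index set contains the vertices of $\mathcal F$. We say that $W$ *represents* $\mathcal F$ if $w_{ij}=0$ exactly when $\{i,j\}\in\mathcal F$, the case $i=j$ included. The zeros of $z^TWz$ on the unit simplex then form a copy of $\mathcal F$. They are also the solutions of the LCP

$$x=(z,\xi),\qquad y=(Wz+se,\ \ s-\xi),\qquad s=e^Tz-1,\tag{8}$$

in which feasibility means $z\ge0$ and $0\le\xi\le s$, and every solution has $s=\xi=0$.

A point $z$ of the unit simplex is a *trap* if $\min_i(Wz)_i=z^TWz>0$. At a trap, the minimum is attained at every index in the support of $z$. Call $\mathcal F$ *good* if it is represented by a matrix without traps. A flag complex that is a cone is good, since its zero–one matrix has a zero row.

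Let $N[i]$ consist of the vertex $i$ and its neighbors. A vertex $i$ is *dominated* by $c\ne i$ if $N[i]\subset N[c]$. An edge $ij$ is *dominated* by $c\notin\{i,j\}$ if $N[i]\cap N[j]\subset N[c]$. Deleting a vertex or an edge means removing all faces that contain it.

**LEMMA 5.** *Deleting a dominated vertex or edge from a good complex leaves a good complex.*

*Proof.* Let $W$ represent the complex and have no traps. Put $E=e_ie^T+ee_i^T$ for a vertex $i$, and $E=e_ie_j^T+e_je_i^T$ for an edge $ij$, where $e_i$ is a unit vector. For rational $\epsilon>0$, the matrix $W+\epsilon E$ represents the smaller complex.

Suppose that it has a trap $z$ for each term of a sequence $\epsilon\to0$. We may assume that these traps have a common support $I$ and converge to a point $a$. In the limit,

$$(Wa)_k=\min_l(Wa)_l=a^TWa\qquad(k\in I),$$

and this value is zero because $W$ has no traps. Hence

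$$I\subset N[l]\quad\text{and}\quad(Wz)_l=0\qquad\text{whenever }a_l>0.\tag{9}$$

*Vertex case.* Some $l\ne i$ has $(Wz)_l=0$. This follows directly from (9) if $a\ne e_i$, and if $a=e_i$ we take $l=c$. The least entry of

$$(W+\epsilon E)z=Wz+\epsilon e_i+\epsilon z_ie$$

is therefore $\epsilon z_i$. Entry $i$ is larger, so $z_i=0$. The least entry is then zero, a contradiction.

*Edge case.* Let $\mu>0$ be the least entry of $(W+\epsilon E)z$. By (9), the support of $a$ lies in $\{i,j\}$; say $a_i>0$. Entry $i$ gives $\mu=\epsilon z_j$, so $j\in I$. Entry $j$ then gives $\mu\ge\epsilon z_i$, so $a_j\ge a_i>0$. Now (9) gives $I\subset N[i]\cap N[j]\subset N[c]$. Entry $c$ is therefore zero, a contradiction. ∎

The next proof translates collapses into graph operations, following Boulet, Fieux, and Jouve [4]. It uses a theorem of Whitehead [19]: *a contractible compact polyhedron has a triangulation $\mathcal K$ contained in a finite simplicial complex $\mathcal K'$ that collapses both to $\mathcal K$ and to a vertex.*

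**LEMMA 6.** *For such a triangulation, $\operatorname{sd}\mathcal K$ is good.*

*Proof.* Call a flag complex *dismantlable* if deletions of dominated vertices reduce it to one vertex. We make three observations.

(a) Deleting a vertex $i$ with dismantlable link preserves goodness. If $j$ is dominated in the link, then the edge $ij$ is dominated, and deleting it removes $j$ from the link. Eventually $i$ has a single neighbor, which dominates it.

(b) The barycentric subdivision of a cone with apex $v$ is dismantlable. Delete the faces $\sigma\not\ni v$ in decreasing order of dimension. Each is dominated by $\sigma\cup\{v\}$ when its turn comes. All other remaining vertices are then dominated by $\{v\}$.

(c) An elementary collapse preserves goodness of the barycentric subdivision. Suppose it removes $\sigma$ and $\tau=\sigma\cup\{v\}$. In the subdivision, $\sigma$ is dominated by $\tau$. After $\sigma$ is deleted, the link of $\tau$ is the subdivision of the cone $v*\partial\sigma$, so (a) and (b) apply.

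The cone over $\operatorname{sd}(v*\mathcal K')$ is good. By (a) and (b) we may delete its apex, so $\operatorname{sd}(v*\mathcal K')$ is good. Since $\mathcal K'$ collapses to a vertex, $v*\mathcal K'$ collapses to $\mathcal K'$, and hence to $\mathcal K$. Apply (c). ∎

**THEOREM 2.** *A compact polyhedron $K$ has a formulation with positive condition number if and only if it is contractible. In that case it has a formulation with integer data, of some order $n$, such that $\|p(u)\|\ge1$ for all $u\in\Omega^+$ and all $\rho\ge2n$.*

*Proof.* Necessity is Proposition 3. For sufficiency, use Lemma 6 to choose a matrix $W$ without traps that represents $\operatorname{sd}\mathcal K$. Sending each vertex of $\operatorname{sd}\mathcal K$ to the corresponding barycenter makes (8) a formulation of $K$.

There is $\theta\in[\frac12,1)$ such that

$$\min_i(Wz)_i\le\theta\,z^TWz$$

on the unit simplex. Otherwise the ratio of $\min_i(Wz)_i$ to $z^TWz$ would tend to one along a convergent sequence. The limit is not a trap, so it is a zero of the form. Lemma 3 then bounds the ratio by $\frac12+o(1)$, a contradiction.

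Let $n_0$ be the order of (8). At a feasible point, its gap is

$$\Delta_0=z^TWz+s(1+s)+\xi(s-\xi).$$

Comparison with the feasible points $x'=(e_i,0)$ gives

$$2m_0\le2\min_i(Wz)_i+s\le\frac{2\theta\,z^TWz}{1+s}+s\le2\theta\Delta_0.$$

Append an independent block $y=x$ of order $n_1$. Its only solution is zero, and $m_1=0$. If $\|p(u)\|<1$ for the combined problem, then Lemma 2, applied to both blocks, gives

$$\rho=\frac\rho\Delta(\Delta_0+\Delta_1)\le\frac{2n_0+\sqrt{2n_0}}{2(1-\theta)}+n_1+\sqrt{n_1/2}.$$

For large $n_1$ the right side is less than $2n_1<2n$, so this is impossible when $\rho\ge2n$. Multiplying $(M,q)$ by a common denominator does not change $p$. ∎

**COROLLARY 1.** *There is an LCP with integer data and $\gamma(M,q)\ge1$ for all $\rho\ge2n$ whose solution set is not homeomorphic to that of any member of $\mathcal G$.*

*Proof.* The dunce hat is contractible, and none of its triangulations admits an elementary collapse [21]. Apply Theorem 2 and Proposition 1. ∎

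## 5. A LOWER BOUND ON THE ORDER OF A REFORMULATION

A PL ball is collapsible. By Theorem 1, an LCP whose solution set is a PL ball has a reformulation in $\mathcal G$, and hence one with positive condition number. We now bound the order of such reformulations from below.

We use Novikov's theorem in the following form (see [6]): *no algorithm decides whether a triangulated closed PL $5$-manifold is the PL sphere, even when it is promised to be either the PL sphere or not simply connected.* The passage from this theorem to noncomputable lower bounds on size follows Nabutovsky [14].

**THEOREM 3.** *For every computable function $\beta$ there is an LCP of some order $n$ with the following properties:*

1. *The entries of $M$ lie in $\{-1,0,1,2\}$, and $q=-e$.*
2. *The solution set is a PL ball of dimension five.*
3. *Every reformulation with positive condition number, even one with real data, has order greater than $\beta(n)$. In particular, this holds for every reformulation in $\mathcal G$.*

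*Proof.* Suppose that the statement fails for $\beta$. Given a manifold as in Novikov's theorem, remove the interior of one $5$-simplex. The remaining polyhedron $K$ is a PL ball in the first case [16], and is not simply connected in the second.

Form the LCP (8) from the zero–one matrix that represents the barycentric subdivision of $K$. Its data satisfy property 1, and its solution set $S$ is PL homeomorphic to $K$. Let $n$ be its order, and consider the assertion

$$S\text{ has a formulation of order at most }\beta(n)\text{ with positive condition number.}\tag{10}$$

It is true in the first case by our supposition, and false in the second by Proposition 3.

We claim that (10) can be written effectively as a first-order sentence over the reals. For each order up to $\beta(n)$, quantify over the new data, the affine map, and $\rho$. Nonemptiness of $\Omega^+$ and bijectivity onto $S$ are first-order conditions, and $\|p(u)\|^2$ is a rational function of the data, $\rho$, and $u$.

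It remains to remove the logarithms from (2). On the set in (2), the gap $x^Ty$ is bounded above and $\prod_jx_jy_j\ge\varepsilon^\rho \exp(-\bar\phi)$. Hence this set lies in

$$\{u\in\Omega^+:\eta\le x_jy_j\le1/\eta\text{ for all }j\}$$

for some $\eta>0$. Conversely, each set of the latter form lies in one of the former. So positivity of the condition number says that, for every $\eta>0$, the function $\|p\|^2$ has a positive lower bound on the latter set. This is a first-order condition.

Tarski's decision procedure now decides (10), contradicting Novikov's theorem. ∎

## 6. CONCLUDING REMARKS

For bounded solution sets, and up to reformulation, the property that replaces convexity is collapsibility for $\mathcal G$ and contractibility for the condition number. The class $\mathcal G$ is thus much richer than the examples in [20] indicate, but it does not account for all problems with $\gamma\ge1$. Neither notion covers the second numerical example in Section 4 of [20], which has two isolated solutions.

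Theorem 3 concerns the order of reformulations that preserve the solution set. It is not a lower bound on the time needed to find one solution. Theorems 2 and 3 remain true if a formulation is only required to map a bounded solution set onto $K$ with convex fibers. Such a map is a homotopy equivalence [17], and convexity of the fibers is a first-order condition.

Two questions remain open. We do not know whether Proposition 3 extends to $n<\rho\le2n$. Also, relax the inequality defining $\mathcal G$ to $q^T\pi\le\tau x^Ty$. The proof of Theorem 2 realizes each contractible polyhedron with some $\tau<2$, while $\tau=1$ forces collapsibility. We do not know whether every $\tau>1$ suffices.
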